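# Transformers Match the Best Possible Robust Learner for Gaussian Mixtures under Every Convex Threat Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust foundation model is adversarially trained once and then learns new tasks from clean demonstrations. Is it less robust than a learner that may do anything with the same demonstrations, including adversarial training on the new task? We answer this question for randomly rotated Gaussian mixtures. We allow any well-conditioned covariance, any symmetric convex perturbation set, and a number of demonstrations that is only proportional to the dimension $d$. We show that the least robust error of any learner is asymptotically the robust Bayes error of one Gaussian mixture, whose parameters are the posterior means. A transformer with linear attention and ReLU feed-forward layers attains this error to any accuracy, at a depth independent of the dimension and of the perturbation set. Minimizing the adversarial pretraining loss produces such a transformer. The feed-forward layers can be removed for $\ell_2$ attacks but not for $\ell_\infty$ attacks: without them, a transformer can need depth $\Omega(\log d)$ to beat chance, even when the optimal error is arbitrarily small.

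## 1 Introduction

Small, deliberately chosen perturbations can change the predictions of accurate classifiers (Szegedy et al., 2014). The standard remedy, adversarial training (Madry et al., 2018), is expensive and is normally repeated whenever the task changes. A robust foundation model would avoid the repetition by learning each new task from clean examples in its prompt. Its value depends on what this saving costs in robustness: *Given the same limited demonstrations, can a frozen pretrained model be as robust as the best learner built for the new task?*

Kumano (2026) gave a positive answer in a limiting case. For tasks that are random rotations of one Gaussian mixture, an adversarially pretrained linear transformer approaches the robust Bayes error of each task. That result fixes the dimension and lets the number of demonstrations diverge, so every consistent method reaches the same limit. It also assumes a Euclidean adversary and a depth that can be as large as the dimension.

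In this study, we keep the task family and take the number of demonstrations proportional to the dimension. The task can then no longer be identified, so we must first determine how well an unrestricted learner can do. We also allow any symmetric convex perturbation set. Such a set breaks the rotational symmetry, and the optimal classifier is in general no longer a ridge or spectral shrinkage rule.

Our results are as follows:

- For every convex threat model, it is asymptotically optimal among all learners to treat the posterior means of the task mean and covariance as if they were the truth.
- A transformer of dimension-independent depth attains this optimum to any accuracy, and adversarial empirical risk minimization finds one. For $\ell_2$ and $\ell_\infty$ attacks, $O(d^2\log d)$ pretraining tasks suffice.
- Linear attention alone suffices for $\ell_2$ attacks. For $\ell_\infty$ attacks, it can remain at chance level below logarithmic depth, whatever its width, weights and number of demonstrations.

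## 2 Related Work

**Robust classification of Gaussian mixtures.** Bhagoji et al. (2019) determined the robust Bayes classifier of a known mixture for convex perturbation sets. Schmidt et al. (2018) and Bhagoji et al. (2019) proved finite-sample lower bounds for known isotropic covariance and a Gaussian prior on the mean, where the posterior is explicit. Dan et al. (2020) obtained the minimax rate $d/N$ for unknown covariance, with $N$ samples. A rate does not determine the optimal error when $N\asymp d$. Javanmard and Soltanolkotabi (2022) computed the limiting error of adversarially trained linear classifiers in that regime. Our lower bound concerns all learners.

**Spectral shrinkage.** Ledoit and Péché (2011) derived the oracle shrinkage of sample eigenvalues, and Yekutieli et al. (2026) studied covariance estimation under a Haar prior. Dobriban and Wager (2018) and Lolas (2020) analyzed ridge and general shrinkage rules for classification without an adversary. Lecoiu et al. (2026) and Lu et al. (2026) optimized over spectral rules for regression, the latter by Krylov approximation. Under $\ell_\infty$ attacks, every classifier of this type can be at chance level (Section 3.4).

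**In-context learning.** Kumano et al. (2026) began the study of robustness transfer through in-context learning, using one attention layer. Vladymyrov et al. (2024) and Bordelon et al. (2025) analyzed deep linear attention for regression, the latter also with randomly rotated covariances. Bai et al. (2023) implemented proximal gradient steps with attention and feed-forward layers, and we use their idea in our construction.

## 3 Theoretical Results

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\Phi$ for the standard normal distribution function. "W.h.p." means with probability tending to one as $d\to\infty$.

### 3.1 Problem Setting

**Task distribution.** We use the model of Kumano (2026). Fix $\mu\in\mathbb R^d$ and $\Sigma\succ0$. A task is a Haar-distributed orthogonal matrix $U$. Its samples are $x=yUa$, where $y$ is uniform on $\{\pm1\}$ and $a\sim\mathcal N(\mu,\Sigma)$ independently. Thus $x\mid y\sim\mathcal N(ym,C)$, where $m:=U\mu$ and $C:=U\Sigma U^\top$. The demonstrations $\mathcal D=\{(x_n,y_n)\}_{n=1}^N$ and the test pair $(x,y)$ are independent given $U$. Set
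$$\hat m:=\frac1N\sum_n y_nx_n,\qquad \hat C:=\frac1N\sum_n x_nx_n^\top-\hat m\hat m^\top .$$

**Threat model.** The adversary adds to the query a vector from a nonempty compact convex set $\mathcal B=-\mathcal B$. Let $\|w\|_*:=\max_{\Delta\in\mathcal B}\Delta^\top w$. The *$\ell_2$ model* is $\{\|\Delta\|\le\epsilon\sqrt d\}$ and the *$\ell_\infty$ model* is $\{\|\Delta\|_\infty\le\epsilon\}$. In both we take $\epsilon\sqrt d\le K$, with $K$ as in Assumption 3.1.

**Optimal error.** A learner is any measurable function $g(x;\mathcal D)$. Its robust error and the optimal error are
$$\mathcal E(g):=\mathbb P\Big(\inf_{\Delta\in\mathcal B}y\,g(x+\Delta;\mathcal D)\le0\Big),\qquad \mathcal E^\star:=\inf_g\mathcal E(g),\tag{1}$$
where the probability includes the draw of $U$ and $\mathcal D$. A learner may know $\mu$, $\Sigma$ and $\mathcal B$, and its computation is unrestricted. Randomization and independent pretraining data cannot lower $\mathcal E^\star$.

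**Known tasks.** Define
$$w_{\mathcal B}(m,C):=\operatorname*{argmin}_{w}\Big\{\tfrac12w^\top Cw-m^\top w+\|w\|_*\Big\},\qquad \Gamma_{\mathcal B}(m,C):=\min_{\Delta\in\mathcal B}\|C^{-1/2}(m-\Delta)\|.\tag{2}$$
The robust Bayes error of a known task is $\Phi(-\Gamma_{\mathcal B})$. When $\Gamma_{\mathcal B}>0$, it is attained by $x\mapsto w_{\mathcal B}^\top x$ (Bhagoji et al., 2019; Dan et al., 2020).

**Transformers.** At depth $L$, the input $Z$ has columns $(x_n,y_n,1,0_{Ld})$ for the demonstrations and $(x,0,1,0_{Ld})$ for the query. With $M:=\operatorname{diag}(I_N,0)$, layer $\ell$ applies
$$Z\leftarrow Z+\tfrac1NP_\ell ZMZ^\top Q_\ell Z,\qquad Z\leftarrow Z+W_\ell'\operatorname{ReLU}(W_\ell Z).$$
The prediction $f_\Theta(x;\mathcal D)$ is the final label entry of the query. An *attention-only transformer* omits the second update. A *linear transformer*, the architecture of Kumano (2026), also keeps only the first $d+1$ rows.

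**Training objective.** For $T$ independent tasks with test pairs $(x^{(t)},y^{(t)})$, and $\mathcal L(s):=\log(1+e^{-s})$, let
$$\mathcal R_T(\Theta):=\frac1T\sum_{t=1}^T\max_{\Delta\in\mathcal B}\mathcal L\big(y^{(t)}f_\Theta(x^{(t)}+\Delta;\mathcal D^{(t)})\big).$$

**Assumption 3.1.** For a fixed constant $K\ge2$:

- (a) $\|\mu\|\le K$ and $K^{-1}I\preceq\Sigma\preceq KI$;
- (b) $K^{-1}\le N/d\le K$;
- (c) $\mathcal E^\star\le\frac12-\frac1K$.

Condition (a) allows $d$ distinct eigenvalues, isolated spikes, and any alignment of $\mu$ with the eigenvectors. If (c) fails, a constant prediction is already within $1/K$ of optimal.

### 3.2 The Posterior Means Determine the Optimal Robust Error

Let $\bar m:=\mathbb E[m\mid\mathcal D]$ and $\bar C:=\mathbb E[C\mid\mathcal D]$. Put $\bar w:=w_{\mathcal B}(\bar m,\bar C)$ and $\bar\Gamma:=\Gamma_{\mathcal B}(\bar m,\bar C)$.

**Theorem 3.2 (Optimal error among all learners).** *Under (a) and (b), as $d\to\infty$,*
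$$\mathcal E^\star=\mathbb E\,\Phi(-\bar\Gamma)+o(1),$$
*uniformly over $\mu$, $\Sigma$, $N$ and $\mathcal B$. If (c) also holds, the learner $x\mapsto\bar w^\top x$ has error $\mathcal E^\star+o(1)$, with the same uniformity.*

Appendix C contains the proof. The theorem is not a consistency statement: in general, $\|m-\bar m\|$ and $\|C-\bar C\|$ remain of order one. It says that the remaining uncertainty is useless to every classifier, including nonlinear ones. The proof has three parts.

**A classifier and an attack.** We seek a data-dependent direction $w$ and a worst-case attack $\Delta$ on it such that the residual $m-\Delta-Cw$ is nearly orthogonal to every vector computable from the data. No classifier can then distinguish the attacked query from a draw of $\mathcal N(yCw,C)$. For that distribution, $w$ is optimal even when $U$ is revealed.

**Rotating the task.** The likelihood changes little when the task is rotated within a narrow eigenvalue window of $\hat C$. A Cramér–Rao argument then shows that, in most windows, only a few known directions can correlate with the residual.

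**A Krylov surrogate.** We remove those correlations by solving (2) for a pair
$$\tilde m=\sum_{i\le k}\beta_ie_i,\qquad \tilde C=\sum_{i\le k}\lambda_ie_ie_i^\top+(I-\Pi)\,q(\hat C)\,(I-\Pi),\tag{3}$$
where $e_i:=p_i(\hat C)\hat m$ and $\Pi:=\sum_ie_ie_i^\top$. The polynomials $p_i,q$ and the numbers $k,\beta_i,\lambda_i$ depend on neither $d$ nor $\mathcal B$. This pair replaces integrals over the orthogonal group by a bounded number of matrix–vector products.

### 3.3 Adversarially Pretrained Transformers of Bounded Depth Attain the Optimum

**Theorem 3.3 (Bounded depth suffices for every threat model).** *Suppose that Assumption 3.1 holds. For every $\eta>0$, there are $L$ and $d_0$, depending only on $\eta$ and $K$, such that for $d\ge d_0$ some depth-$L$ transformer satisfies $\mathcal E(f_\Theta)\le\mathcal E^\star+\eta$. Moreover:*

1. *in the $\ell_\infty$ model, it can have hidden width $2d$ and weights of operator norm at most $L$;*
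2. *in the $\ell_2$ model, it can be a linear transformer with weights of operator norm at most $L$.*

In the general construction, the attention layers compute with the surrogate (3) and do not depend on $\mathcal B$. The threat model enters only through the feed-forward layers.

**Theorem 3.4 (Adversarial pretraining finds an optimal learner).** *Suppose that Assumption 3.1 holds. For every $\eta>0$, there are $L$, $d_0$ and $c_0$, depending only on $\eta$ and $K$, such that the following holds for $d\ge d_0$. Let $\hat\Theta$ be a measurable minimizer of $\mathcal R_T$ over depth-$L$ transformers with a sufficiently large fixed hidden width and weight bound. Then, for all sufficiently large $T$,*
$$\mathbb E\,\mathcal E(f_{\hat\Theta})\le\mathcal E^\star+\eta .$$
*In the $\ell_\infty$ and $\ell_2$ models, one may minimize over the respective classes in Theorem 3.3, and $T\ge c_0d^2\log d$ suffices.*

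Appendix D proves both theorems. On this task family, therefore, no method applied to the downstream demonstrations improves on the frozen model by more than $\eta$. This includes adversarial training of any architecture.

### 3.4 Linear Attention Alone Fails against $\ell_\infty$ Attacks

Part 2 of Theorem 3.3 does not extend to $\ell_\infty$ attacks, even for isotropic tasks.

**Theorem 3.5 (Feed-forward layers are necessary at bounded depth).** *Fix $\kappa,\rho>0$. Let $\Sigma=I$, $\|\mu\|=\kappa$ and $\mathcal B=\{\|\Delta\|_\infty\le\rho/\sqrt d\}$.*

1. *For any context lengths $N$, every sequence of attention-only transformers with $3^L=o(d^{2/3})$, of any width and with any weights, satisfies*
$$\liminf_{d\to\infty}\mathcal E(f_\Theta)\ge\Phi\big(-(\kappa-\rho\sqrt{2/\pi})_+\big).$$
2. *If $d/N\to\gamma\in(0,\infty)$ and $g\sim\mathcal N(0,1)$, then*
$$\mathcal E^\star\to\Phi\left(-\sqrt{\mathbb E\Big(\frac{\kappa^2|g|}{\sqrt{\kappa^2+\gamma}}-\rho\Big)_+^2}\right).$$

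Appendix E contains the proof. With $\rho=\kappa\sqrt{\pi/2}$, the first bound equals $1/2$, whereas the second limit tends to zero as $\kappa\to\infty$.

The first bound also holds for every rotation-equivariant linear rule, including spectral shrinkage. Such a rule has a uniformly distributed direction, so $\|w\|_*=(\rho\sqrt{2/\pi}+o_{\mathbb P}(1))\|w\|$.

### 3.5 Comparison with Prior Work

**Benchmark.** Kumano (2026) bounds the excess over the known-task Bayes error by a multiple of $T^{-1/2}+N^{-1}$, with a constant depending on $d$. That bound holds for each task but gives no optimality statement when $N\asymp d$. We compare with every learner that receives the same $N\asymp d$ demonstrations, on average over tasks.

**Depth.** The earlier construction uses one layer for each dimension of the Krylov space of $(\Sigma,\mu)$. Our depth depends only on the accuracy and on $K$.

**Threat model.** The earlier analysis is Euclidean. Theorems 3.3 and 3.5 show that its conclusion survives in high dimension for $\ell_2$ attacks, fails at bounded depth for $\ell_\infty$ attacks, and is restored for all convex attacks by feed-forward layers.

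## 4 Conclusion and Limitations

We identified the best robust error attainable from proportionally many demonstrations of a rotated Gaussian mixture, under every convex threat model. Adversarially pretrained transformers of bounded depth attain it to any accuracy, and they need feed-forward layers to do so under $\ell_\infty$ attacks.

The tasks are Gaussian and share one latent mean and covariance. The depth bound comes from compactness and is not explicit. For a general $\mathcal B$, we do not bound the hidden width or the number of pretraining tasks. We analyze empirical risk minimizers rather than gradient descent, and we report no experiments.

## A Preliminaries

Unless stated otherwise, $c$ denotes a constant depending only on $K$. An *instance* is a tuple $(d,N,\mu,\Sigma,\mathcal B)$ satisfying (a) and (b). To prove uniform convergence, it suffices to prove convergence along a subsequence of every sequence of instances with $d\to\infty$. We fix such a sequence and pass to subsequences as needed.

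### A.1 The convex program

Call $(w,\Delta)$ *tight* if $\Delta\in\mathcal B$ and $\Delta^\top w=\|w\|_*$. By the first-order conditions in (2), $w=w_{\mathcal B}(m,C)$ exactly when $(w,m-Cw)$ is tight, and then $\Gamma_{\mathcal B}(m,C)^2=w^\top Cw$. We call this the tight pair of $(m,C)$.

Any two tight pairs satisfy $(\Delta'-\Delta)^\top(w'-w)\ge0$. Consequently, if $(w,\Delta)$ is tight and $C'\succeq\lambda I$, then
$$\|w_{\mathcal B}(m',C')-w\|\le\lambda^{-1}\|m'-\Delta-C'w\|.\tag{A1}$$
The pair $(0,0)$ gives $\|w_{\mathcal B}(m',C')\|\le\|m'\|/\lambda$. Thus $w_{\mathcal B}$ is Lipschitz on bounded, uniformly positive definite inputs, with a constant independent of $d$ and $\mathcal B$.

### A.2 The limiting Krylov space

The latent statistics $\hat\mu:=U^\top\hat m$ and $\hat\Sigma:=U^\top\hat CU$ are independent of $U$. In distribution,
$$\hat\mu=\mu+g_0/\sqrt N,\qquad\hat\Sigma=\frac1N\sum_{n=1}^{N-1}g_ng_n^\top,$$
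with independent $g_n\sim\mathcal N(0,\Sigma)$. Standard Gaussian matrix bounds show that $\|\hat\mu\|$ and $\|\hat\Sigma\|$ have bounded moments of every order, and that $\|\hat\Sigma\|\le5K^2$ w.h.p.

Let $W$ be a finite product of $\Sigma$ and $\hat\Sigma$, and let $a,a'\in\{\mu,\hat\mu\}$. The quantities $a^\top Wa'$ and $d^{-1}\operatorname{tr}W$ have bounded means. Their gradients in the underlying standard Gaussians have mean square $O(1/N)$, so their variances vanish by the Gaussian Poincaré inequality. By a diagonal argument, we may assume that they all converge in probability to constants and that $d/N\to\gamma$.

Equip the span of the formal vectors $W\mu$ and $W\hat\mu$ with the limiting inner product, remove null vectors, and complete. This gives a Hilbert space $\mathbb H$ on which $\Sigma$ and $\hat\Sigma$ act as bounded self-adjoint operators; we keep the same symbols. By polynomial approximation, the convergence extends to products containing continuous functions of $\hat\Sigma$.

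Let $\sigma_a$ be the spectral measure of $a\in\mathbb H$ for $\hat\Sigma$, and let $F$ be the limiting eigenvalue distribution of $\hat\Sigma$. By (a), there is a function $\xi$ with values in $[1/K,K]$ such that
$$d^{-1}\operatorname{tr}\big(\Sigma f(\hat\Sigma)\big)\to\int f\xi\,dF$$
for continuous $f$. It is the oracle shrinkage of Ledoit and Péché (2011). Independence of $g_0$ gives $\sigma_{\hat\mu-\mu}=\gamma\xi F$ and $\sigma_{\hat\mu}=\sigma_\mu+\gamma\xi F$. In particular, $F\ll\sigma_{\hat\mu}$.

Let $\mathbb K$ be the closed span of $\{\hat\Sigma^j\hat\mu\}_{j\ge0}$, and let $\pi$ be the orthogonal projection onto it.

**Lemma A.1 (What the Krylov space misses is spread out).** *If $a=\mu$, or $a=\Sigma h$ with $h\in\mathbb K$, then $\sigma_{a-\pi a}\ll F$.*

*Proof.* Since $\mathbb K$ reduces $\hat\Sigma$,
$$\sigma_{a-\pi a}\le\sigma_{a-h'}\quad\text{for every }h'\in\mathbb K,\tag{A2}$$
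also after complexification. Taking $h'=\hat\mu$ settles $a=\mu$.

Write $R_\omega:=(\hat\Sigma+\omega)^{-1}$. The vectors whose spectral measure is absolutely continuous with respect to $F$ form a closed subspace, and the vectors $R_t\hat\mu$, $t>0$, span a dense subspace of $\mathbb K$. We may therefore take $h=R_t\hat\mu$. Constants in this proof may depend on $t$.

**A resolvent identity.** For $\omega\in\mathbb C\setminus(-\infty,0]$ and $B\in\operatorname{span}_{\mathbb C}\{I,\Sigma\}$, define
$$\zeta_\omega:=1+\gamma\int\frac{\xi(s)\,dF(s)}{s+\omega}\ne0,\quad \tau_\omega(B):=\lim\frac{\operatorname{tr}(\Sigma R_tBR_\omega)}N,\quad u_\omega:=(\Sigma-\zeta_\omega\zeta_t\hat\Sigma)h.$$
For $b=Bh+\alpha\hat\mu$ with $\alpha\in\mathbb C$, we claim that
$$\lim b^\top R_\omega u_\omega=\zeta_t^{-1}\langle h,\Sigma h\rangle\,\tau_\omega(B).\tag{A3}$$
Expand $b^\top R_\omega\hat\Sigma h=N^{-1}\sum_n(b^\top R_\omega g_n)(g_n^\top h)$. Fix $g=g_n$, let primes denote its deletion from $\hat\Sigma$, and put $\zeta'_\omega:=1+g^\top R'_\omega g/N$. The Sherman–Morrison formula gives
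$$(b^\top R_\omega g)(g^\top h)=\frac1{\zeta'_\omega\zeta'_t}\left[(b'^\top R'_\omega g)(g^\top h')-\frac{(g^\top h')^2}{\zeta'_t}\cdot\frac{g^\top R'_tBR'_\omega g}N\right].$$
The normalized quadratic forms in $g$ converge in probability to their trace limits. All factors have bounded moments, including $1/\zeta'_\omega=1-g^\top R_\omega g/N$. Deleting one sample changes none of the limits. Taking expectations, with $g$ independent of $b'$, $h'$ and the primed resolvents, proves (A3). Averaging the last formula for $1/\zeta'_\omega$ over $n$ also gives
$$\gamma\int\frac{s\,dF(s)}{s+\omega}=1-\frac1{\zeta_\omega}.\tag{A4}$$

**Away from zero.** Fix $s_0>0$, and take $-\operatorname{Re}\omega\in[s_0,6K^2]$ and $0<\operatorname{Im}\omega\le1$. Imaginary parts in (A4) give
$$|\zeta_\omega|^2=\frac{\int\xi(s)|s+\omega|^{-2}dF}{\int s\,|s+\omega|^{-2}dF}.$$
This ratio is bounded in terms of $s_0$ and $K$: split the numerator at $s_0/2$, and use $\int s\,dF\ge1/K$ in the denominator. Hence $\tau_\omega(I)=(\zeta_\omega-\zeta_t)/(t-\omega)$ is bounded as well.

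Each of $\zeta_\omega-1$, $\tau_\omega(I)$ and $\tau_\omega(\Sigma)$ has the form $\int(s+\omega)^{-1}f\,dF$ with $f$ real and bounded. Their imaginary parts are thus at most $c\operatorname{Im}\omega\int|s+\omega|^{-2}dF$ in absolute value.

Because $\hat\Sigma h=\hat\mu-th$, we may take $b=\overline{u_\omega}$ in (A3), with $B=\Sigma+t\zeta_t\overline{\zeta_\omega}I$. Taking imaginary parts and using (A2) for $a=\Sigma h$ yields
$$\int\frac{d\sigma_{a-\pi a}}{|s+\omega|^2}\le\int\frac{d\sigma_{u_\omega}}{|s+\omega|^2}\le c(s_0)\int\frac{dF}{|s+\omega|^2}.$$
Multiply by $\operatorname{Im}\omega$ and let it tend to zero. Weak convergence of Poisson integrals gives $\sigma_{a-\pi a}\le c(s_0)F$ on $(s_0,6K^2)$.

**At zero.** Suppose that $F(\{0\})=0$. Take $b=\Sigma h$ in (A3), multiply by $\omega$, and let $\omega\downarrow0$. Since $\omega\zeta_\omega\to0$, $\omega\tau_\omega(\Sigma)\to0$ and $\|R_\omega\hat\Sigma\|\le1$, we obtain $\sigma_{\Sigma h}(\{0\})=0$. ∎

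## B Rotations within Spectral Windows

Choose $\Lambda\in[6K^2,7K^2]$ so that no positive rational multiple of $\Lambda$ is an atom of $\sigma_{\hat\mu}$. For $J\in\mathbb N$, divide $[0,\Lambda)$ into $J$ *coarse windows* of width $\delta_1:=\Lambda/J$, and into $J^2$ *fine windows* $I_j$ of width $\delta_2:=\Lambda/J^2$. When $\|\hat C\|<\Lambda$, let $E_j$ be the spectral projector of $\hat C$ on $I_j$ and put $S:=\sum_j(\inf I_j)E_j$. Then $\|S-\hat C\|\le\delta_2$.

The next lemma is in the spirit of the van Trees inequality (Gill and Levit, 1995) and the double-commutator argument of Mermin and Wagner (1966).

**Lemma B.1 (Most windows hide every direction).** *Fix $\hat C$ and an $S$-invariant subspace $\mathcal W$, and let $\mathcal W_k$ be its part in the $k$-th coarse window. Let $U$ have Haar density proportional to $e^{-V(U)}\ell(U)$, where*
$$V(U):=\tfrac N2\operatorname{tr}(U\Sigma^{-1}U^\top\hat C).$$
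*Suppose that $\ell(RU)=\ell(U)$ and $u(RU)=Ru(U)$ for every rotation $R$ fixing $\mathcal W^\perp$ pointwise. Then the coarse windows can be labeled good or bad so that*
$$\sum_{k\text{ bad}}\dim\mathcal W_k\le2J^{5/4}+cNJ^{-1/4},\qquad \mathbb E\frac{(\psi^\top u)^2}{\|u\|^2}\le J^{-1/4}$$
*for every $\psi\in\bigoplus_{k\text{ good}}\mathcal W_k$ with $\|\psi\|\le1$. Here $0/0:=0$.*

*Proof.* **Information in one rotation.** For orthonormal $\phi,e\in\mathcal W$, let $\Omega:=\phi e^\top-e\phi^\top$, and let $\partial$ be the derivative along $U\mapsto\exp(\alpha\Omega)U$. Haar invariance gives $\mathbb E\,\partial f=\mathbb E[f\,\partial V]$. With $A:=\mathbb E[U\Sigma^{-1}U^\top]$, which satisfies $0\preceq A\preceq KI$, we obtain
$$\mathcal I(\phi,e):=\mathbb E(\partial V)^2=\mathbb E\,\partial^2V=\tfrac N2\operatorname{tr}\big([\Omega,[\Omega,A]]\hat C\big).$$
The double commutator has nuclear norm at most $8K$. Replace $\hat C$ by $S$ and expand, writing $A_{\phi e}:=\phi^\top Ae$ and similarly for $S$. Up to an error of at most $4K\delta_2$, the ratio $\mathcal I(\phi,e)/N$ equals
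$$(S_{ee}-S_{\phi\phi})(A_{\phi\phi}-A_{ee})-\phi^\top A(S-S_{\phi\phi})\phi-e^\top A(S-S_{ee})e-2S_{\phi e}A_{\phi e}.\tag{B1}$$

**Approximate monotonicity.** For $\mathcal W_k\ne\{0\}$, let $[a_k^-,a_k^+]$ be the range of $A_{\phi\phi}$ over unit vectors $\phi\in\mathcal W_k$. Put $r:=\lceil\sqrt J\rceil+1$. If $\phi\in\mathcal W_k$, $e\in\mathcal W_l$ and $l\ge k+r$, then $S_{\phi e}=0$ and $S_{ee}-S_{\phi\phi}\ge\sqrt J\delta_1$. The two middle terms in (B1) are each at most $K\delta_1$. Since $\mathcal I\ge0$,
$$a_l^+\le a_k^-+6K/\sqrt J.$$
Telescoping within each residue class modulo $r$ gives
$$\sum_k(a_k^+-a_k^-)\le Kr+6K\sqrt J\le9K\sqrt J.$$

Now let $\phi$ and $e$ lie in the same $\mathcal W_k$. Expression (B1) is unchanged when multiples of the identity are subtracted from $A$ and $S$. Therefore,
$$\mathcal I(\phi,e)\le\mathcal I_k:=N\{5\delta_1(a_k^+-a_k^-)+4K\delta_2\},\qquad\sum_k\mathcal I_k\le cNJ^{-1/2}.$$

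**One window.** Let $u_k$ be the projection of $u$ on $\mathcal W_k$, and put $\hat u_k:=u_k/\|u_k\|$. The denominator is invariant under rotations of $\mathcal W_k$. Extend a unit vector $\phi$ to an orthonormal basis $\phi,e_2,\dots,e_n$ of $\mathcal W_k$. Set $p:=\mathbb E(\phi^\top\hat u_k)^2$ and $f_i:=(\phi^\top\hat u_k)(e_i^\top\hat u_k)$. For the rotation in the plane $(\phi,e_i)$, we have $\partial_if_i=(e_i^\top\hat u_k)^2-(\phi^\top\hat u_k)^2$. Cauchy–Schwarz gives
$$np-1\le-\sum_{i\ge2}\mathbb E[f_i\,\partial_iV]\le\sqrt{np\,\mathcal I_k}\le\tfrac12(np+\mathcal I_k).$$
Thus $p\le(2+\mathcal I_k)/\dim\mathcal W_k$.

**All windows.** Call $k$ bad if this bound exceeds $J^{-1/4}$. The dimension estimate follows by summation. For $\psi=\sum_{k\text{ good}}\alpha_k\phi_k$ with unit vectors $\phi_k\in\mathcal W_k$, we have $(\psi^\top u)^2\le\|u\|^2\sum_k\alpha_k^2(\phi_k^\top\hat u_k)^2$, which proves the second estimate. ∎

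## C The Optimal Robust Error: Proof of Theorem 3.2

Given $(U,\mathcal D)$, draw an auxiliary vector $z\sim\mathcal N(0,C-I/(2K))$. For a uniformly bounded sequence of random vectors $u=u(U,\mathcal D)$, define its *visibility*
$$\operatorname{vis}(u):=\limsup_{d\to\infty}\ \sup_\psi\mathbb E|\psi^\top u|,$$
where $\psi$ ranges over measurable functions of $(\mathcal D,z)$ with $\|\psi\|\le1$.

### C.1 The Krylov surrogate

**Lemma C.1 (The surrogate leaves an almost invisible residual).** *For every $\eta\in(0,1)$, there is a surrogate (3), with coefficients independent of $d$ and $\mathcal B$, such that:*

1. *the $e_i$ are asymptotically orthonormal, and $\|\tilde m\|\to\|\pi\mu\|_{\mathbb H}$ in probability;*
2. *the event $\mathcal G:=\{\|\tilde m\|\le2K,\ I/(2K)\preceq\tilde C\preceq2KI\}$ holds w.h.p.;*
3. *the tight pair $(w,\Delta)$ of $(\tilde m,\tilde C)$, set to $(0,0)$ outside $\mathcal G$, satisfies $\operatorname{vis}(m-\Delta-Cw)\le c\eta$.*

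*Proof.* **Coefficients.** The compression $\pi\Sigma|_{\mathbb K}$ has spectrum in $[1/K,K]$. Partition this interval into pieces of length at most $\eta/2$. Let $\beta_i$ be the norms of the nonzero spectral components of $\pi\mu$, and choose $\lambda_i$ in the corresponding pieces. Approximate the normalized components by orthonormal vectors $e_i=p_i(\hat\Sigma)\hat\mu$ in $\mathbb H$, so that
$$\Big\|\pi\mu-\sum_i\beta_ie_i\Big\|_{\mathbb H}\le\eta,\qquad\Big\|\pi\sum_i\alpha_i(\Sigma-\lambda_i)e_i\Big\|_{\mathbb H}\le\eta\|\alpha\|\quad(\alpha\in\mathbb R^k).\tag{C1}$$
Choose a polynomial $q:[0,\Lambda]\to[1/K,K]$ with $\|q-\xi\|_{L^2(F)}\le\eta$. Parts 1 and 2 follow.

**Rounding.** Write $o_*(1)$ for a term that vanishes in probability as $d\to\infty$ and then $J\to\infty$. In (3), replace $\hat C$ by $S$ and orthonormalize the $e_i$. By (A1), this changes $(w,\Delta)$ by $o_*(1)$, so we work with the rounded pair. We discard the events of vanishing probability on which it is undefined. Denote the rounded surrogate by $(U\tilde\mu,U\tilde\Sigma U^\top)$. We also use $S$ and $E_j$ for their latent versions.

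**Structure of the optimizer.** Condition on $(\hat\mu,\hat\Sigma)$. Then $U$ is still Haar distributed, and
$$h(U):=U^\top w_{\mathcal B}(U\tilde\mu,U\tilde\Sigma U^\top)$$
is bounded and $c$-Lipschitz by (A1). Decompose the space orthogonally as
$$\mathbb R^d=\mathcal M_0\oplus\mathcal M_1\oplus\bigoplus_j\mathcal V_j.$$
Here $\mathcal M_0$ is spanned by the latent rounded $e_i$, the sum $\mathcal M_0\oplus\mathcal M_1$ is $\operatorname{span}\{E_j\hat\mu\}_j$, and $\mathcal V_j$ is the orthogonal complement of $E_j\hat\mu$ in the range of $E_j$. The matrix $\tilde\Sigma$ preserves each summand and acts on $\mathcal V_j$ as the scalar $q_j:=q(\inf I_j)$.

Let $R$ act as $I$ on $\mathcal M_0$, as $\pm I$ on $\mathcal M_1$, and orthogonally on each $\mathcal V_j$. Then $h(UR)=R^\top h(U)$. This has two consequences. First, conditionally on its length and on all other components, the component $v_j$ of $h$ in $\mathcal V_j$ has a uniform direction $\hat v_j$. Second, $\mathbb E[h\mid\det U]\in\mathcal M_0$. Indeed, some $\mathcal V_j$ has dimension at least two, so such maps $R$ of determinant one have common fixed space $\mathcal M_0$.

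On either component of the orthogonal group, a function that is $1$-Lipschitz in Frobenius norm has variance $O(1/d)$ (Meckes, 2019, Chapter 5). Hence the part $h^\perp$ of $h$ orthogonal to $\mathcal M_0$ satisfies
$$\mathbb E[h^\perp h^{\perp\top}\mid\hat\mu,\hat\Sigma,\det U]\preceq(c/d)I.\tag{C2}$$
Since $\dim\mathcal M_1\le J^2$, the component in $\mathcal M_1$ is negligible. With $v:=\sum_jv_j$, the residual $u:=m-\Delta-Cw$ therefore satisfies $U^\top u=a_\alpha-b+o_*(1)$, where
$$a_\alpha:=\mu-\sum_i\beta_ie_i-\sum_i\alpha_i(\Sigma-\lambda_i)e_i,\qquad b:=(\Sigma-q(S))v.$$
Here $e_i=p_i(\hat\Sigma)\hat\mu$, and $\alpha$ is random with $\|\alpha\|\le c$.

Because $a_\alpha$ is affine in $\alpha$, the limits below are uniform over $\|\alpha\|\le c$. By (C1), $\|\pi a_\alpha\|_{\mathbb H}\le c\eta$. By Lemma A.1, $\sigma_{a_\alpha}\ll\sigma_{\hat\mu}$, so our choice of $\Lambda$ permits passage to the limit on each window.

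**Thin sets of windows.** Call a union of fine windows *thin* if its $F$-measure is at most $cJ^{-1/4}$, and let $E$ be its spectral projector. Lemma A.1 gives $\max_E\|Ea_\alpha\|\le c\eta+o_*(1)$. By (C2), the conditional mean of $\|Eb\|^2$ is at most $c\operatorname{rank}(E)/d$. Moreover, $\|Eb\|$ is $c$-Lipschitz in $U$, so its conditional variance is $O(1/d)$. There are finitely many $E$ for each $J$, and thus
$$\max_{E\text{ thin}}\|Eu\|\le c\eta+o_*(1).\tag{C3}$$

**Known directions.** Let $\mathcal X:=\operatorname{span}\{E_j\hat m,E_jw,E_jz\}_j$, and let $\mathcal X_+$ be its part in the windows with $F(I_j)>0$. In latent coordinates, $\mathcal X_+$ is spanned by the normalizations of $E_j\hat\mu$, $v_j$ and $E_jU^\top z$, omitting zero vectors. These windows have diverging dimension. We treat the three families in turn.

- We have $\|E_jz\|\to\infty$ in probability, while $z^\top a=O_{\mathbb P}(1)$ for bounded $a=a(U,\mathcal D)$. Hence the third family is asymptotically orthogonal to the residual and to the other two families.
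- For the first family, the inner products with $b$ vanish by (C2). By Bessel's inequality in $\mathbb K$, the squared inner products with $a_\alpha$ sum to at most $c\eta^2+o_*(1)$.
- Uniformity of $\hat v_j$ gives $\hat v_j^\top a_\alpha\to0$ and $\hat v_j^\top b=\|v_j\|(\xi_j-q_j)+o_{\mathbb P}(1)$, where $\xi_j$ is the $F$-average of $\xi$ over $I_j$. By (C2) and the variance bound, $\|v_j\|^2\le cF(I_j)+o_{\mathbb P}(1)$. By Jensen's inequality, the squares sum to at most $c\eta^2+o_*(1)$.

The three families are asymptotically orthonormal, so
$$\|\operatorname{proj}_{\mathcal X_+}u\|\le c\eta+o_*(1).\tag{C4}$$

**All other directions.** Now condition on $(\mathcal D,z)$, and put $\mathcal W:=\mathcal X^\perp$. The posterior of $U$ has the form in Lemma B.1, with
$$\ell(U)=\exp\Big\{-\tfrac N2(\hat m-m)^\top C^{-1}(\hat m-m)-\tfrac12z^\top\big(C-\tfrac I{2K}\big)^{-1}z\Big\}.$$
The vectors $\hat m,z,w,\Delta$ lie in $\mathcal X$. Hence $\ell$ and $u=U\mu-\Delta-U\Sigma U^\top w$ have the required symmetries.

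Since $\dim\mathcal X\le3J^2$, the bad coarse windows and the $F$-null fine windows together form a thin set w.h.p. Decompose any $\psi(\mathcal D,z)$ into its part in $\mathcal X_+$, its part in the good $\mathcal W_k$, and a remainder. The remainder is supported on that thin set. Bounds (C4), Lemma B.1 and (C3) control the three parts. As $u$ is bounded, letting $d\to\infty$ and then $J\to\infty$ proves part 3. ∎

### C.2 From the surrogate to the posterior means

Let $(\bar w,\bar\Delta)$ be the tight pair of $(\bar m,\bar C)$, and let $u$ be the residual in Lemma C.1. Taking $\psi$ in the direction of $\mathbb E[u\mid\mathcal D]=\bar m-\Delta-\bar Cw$ shows that this vector has expected norm at most $c\eta+o(1)$. By (A1),
$$\limsup\mathbb E\big[\|w-\bar w\|+\|\Delta-\bar\Delta\|\big]\le c\eta.\tag{C5}$$
Since $\eta$ is arbitrary,
$$\operatorname{vis}(m-\bar\Delta-C\bar w)=0.\tag{C6}$$

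Apply the same statements with $\mathcal B$ replaced by the Euclidean ball of radius $2K$. Its tight pairs are $(0,\tilde m)$ on $\mathcal G$ and $(0,\bar m)$. We obtain $\operatorname{vis}(m-\bar m)=0$ and $\|\bar m\|\to\|\pi\mu\|_{\mathbb H}$ in probability. Return to the original $\mathcal B$ and test both invisible vectors against $\bar w$. This gives
$$m^\top\bar w-\|\bar w\|_*=\bar\Gamma^2+o_{\mathbb P}(1),\qquad\bar w^\top C\bar w=\bar\Gamma^2+o_{\mathbb P}(1).\tag{C7}$$

**Lemma C.2 (The attacked query).** *Given $(U,\mathcal D,y)$, let $x^\circ\sim\mathcal N(yC\bar w,C)$. The total variation distance between the laws of $(\mathcal D,y,x-y\bar\Delta)$ and $(\mathcal D,y,x^\circ)$ tends to zero.*

*Proof.* Fix $y$, and put $u:=m-\bar\Delta-C\bar w$. Let $\varphi(\,\cdot\,;\mathcal D)$ take values in $[0,1]$, and let $\tilde\varphi$ be its convolution with $\mathcal N(0,I/(2K))$. Then $\|\nabla\tilde\varphi\|\le\sqrt{2K}$. The difference between the two expectations of $\varphi$ is
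$$\int_0^1y\,\mathbb E\big[u^\top\nabla\tilde\varphi\big(y(C\bar w+su)+z\big)\big]\,ds.$$
Given $(U,\mathcal D)$, the shift $y(C\bar w+su)$ is bounded, and $z$ has covariance at least $I/(2K)$. The Gaussian likelihood ratio for removing the shift thus has bounded second moment. By Cauchy–Schwarz, the difference is at most $c\{\mathbb E(u^\top\nabla\tilde\varphi(z))^2\}^{1/2}$ in absolute value. Since $\nabla\tilde\varphi(z)$ is a bounded function of $(\mathcal D,z)$, this vanishes uniformly in $\varphi$ by (C6). ∎

*Proof of Theorem 3.2.* **Lower bound.** The attack $-y\bar\Delta$ is admissible. Given $(U,\mathcal D)$, the Bayes error for predicting $y$ from $x^\circ$ is $\Phi(-\sqrt{\bar w^\top C\bar w})$. Lemma C.2 and (C7) give, uniformly over learners,
$$\mathcal E(g)\ge\mathbb P\big(y\,g(x^\circ;\mathcal D)\le0\big)-o(1)\ge\mathbb E\,\Phi(-\bar\Gamma)-o(1).$$

**Upper bound.** Given $(U,\mathcal D)$, a linear rule with direction $\theta\ne0$ has robust error
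$$\Phi\big(-(m^\top\theta-\|\theta\|_*)/\sqrt{\theta^\top C\theta}\big).\tag{C8}$$
Use $\bar w$ when $\bar\Gamma\ge s$, and the constant prediction $1$ otherwise. By (C7), the error is at most $\mathbb E\,\Phi(-\bar\Gamma)+s+o(1)$. Let $s\downarrow0$.

**Nondegeneracy.** Under (c), the lower bound gives $\mathbb E\bar\Gamma\ge1/K-o(1)$. The quantities $\bar\Gamma$ and $\operatorname{dist}(\bar m,\mathcal B)$ are within a factor $\sqrt K$ of each other. The law of $\bar m$ is rotation invariant and its norm converges, so this distance concentrates by the Poincaré inequality on the sphere. Consequently,
$$\bar\Gamma\ge1/(2K^2)\quad\text{w.h.p.},\tag{C9}$$
and $\bar w$ itself attains the optimum. ∎

## D Implementation and Pretraining: Proofs of Theorems 3.3 and 3.4

**Lemma D.1 (Comparator).** *For every $\eta>0$, there are $L$ and $d_0$, depending only on $\eta$ and $K$, with the following property. For $d\ge d_0$, each class in Theorem 3.3, under its threat model, contains a predictor $\theta(\mathcal D)^\top x$ with*
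$$\mathbb E\Big[\|\theta-2\bar w\|+\big|\|\theta\|_*-2\|\bar w\|_*\big|\Big]\le\eta.$$

*Proof.* The classes increase with $L$. If the lemma failed, there would be, for each $L$, an instance with $d\ge L$ on which depth $L$ fails. It therefore suffices to find one finite $L$ along a subsequence of any sequence of instances.

Take the pair $(w,\Delta)$ of Lemma C.1. By (C5) and tightness, it suffices to approximate $w$ and $\|w\|_*$; the factor two is a rescaling. The exact constructions below are bounded by fixed polynomials in $\|\hat C\|$ and $\|\hat m\|$, so events of vanishing probability contribute $o(1)$.

**Proximal iteration.** Put $\alpha:=1/(2K)$ and $w_0:=0$, and iterate
$$v_s:=w_s+\alpha(\tilde m-\tilde Cw_s),\qquad w_{s+1}:=v_s-\operatorname{proj}_{\alpha\mathcal B}(v_s).$$
The map $v\mapsto v-\operatorname{proj}_{\alpha\mathcal B}(v)$ is nonexpansive and fixes zero. On $\mathcal G$, the iteration is thus a contraction with factor $1-1/(4K^2)$ and fixed point $w$. Moreover, $\|w_{s+1}\|_*=w_{s+1}^\top(v_s-w_{s+1})/\alpha$. Hence a number of steps independent of $d$ and $\mathcal B$ approximates both $w$ and $\|w\|_*$.

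**Attention layers.** Regard the extra rows as registers in $\mathbb R^d$, each holding the same vector in every token. By selecting the value, key and query blocks, one layer can add any multiple of the following outputs to a chosen block.

| Value | Key | Query | Output |
|---|---|---|---|
| $x$ | $y$ | $1$ | $\hat m$ |
| $x$ | $x$ | $v$ | $(\hat C+\hat m\hat m^\top)v$ |
| $v$ | $1$ | $1$ | $v$ |
| $v$ | $v'$ | $v''$ | $(v'^\top v'')\,v$ |
| $1$ | $v$ | $x$ | $v^\top x$ |

Boundedly many of the first four operations compute $\tilde m$ and each product $\tilde Cw_s$. The last operation writes the prediction and is the only one that reads the query input.

**Feed-forward layers.** In the $\ell_\infty$ model,
$$v-\operatorname{proj}_{\alpha\mathcal B}(v)=\operatorname{ReLU}(v-\alpha\epsilon\mathbf 1)-\operatorname{ReLU}(-v-\alpha\epsilon\mathbf 1).$$
This uses $2d$ hidden units and bounded weights, because $\|\epsilon\mathbf 1\|\le K$.

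For general $\mathcal B$, fix the instance and replace these maps one at a time, from first to last, by ReLU networks. One-hidden-layer networks with the bounded activation $\operatorname{ReLU}(s)-\operatorname{ReLU}(s-1)$ are dense in $L^p$ of every probability measure, for $1\le p<\infty$ (Hornik, 1991). The rest of the computation is locally Lipschitz with a polynomially growing constant. Thus $\theta$ and $\|\theta\|_*$ change arbitrarily little in $L^1$, at the same depth.

**The $\ell_2$ model.** Assume that the radius converges. The solution of (2) for the surrogate is then $\sum_i\alpha_ie_i+o_{\mathbb P}(1)$, where $(\alpha_i)$ solves the limiting $k$-dimensional problem. Let $G_x:=\hat C+\hat m\hat m^\top$. Each $\hat C^j\hat m$ is a combination of the $G_x^i\hat m$, $i\le j$, whose coefficients converge in probability. It remains to approximate $p(G_x)\hat m$ for a fixed polynomial $p$, of degree $n$ say.

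We use the block layers of Kumano (2026). Let $\Pi_x$ and $\Pi_y$ project on the feature and label coordinates, and take $P_\ell=\delta\Pi_x+\varepsilon c_\ell\Pi_y$ and $Q_\ell=\Pi_x$. Block multiplication shows that $\ell$ layers map a token $(x,y)$ to $(a_\ell(G_x)x,\ y+\hat m^\top b_\ell(G_x)x)$. Here $a_0=1$, $b_0=0$, and
$$a_\ell=a_{\ell-1}(1+\delta s\,a_{\ell-1}^2),\qquad b_\ell=b_{\ell-1}+\varepsilon c_\ell\,a_{\ell-1}^2(1+s\,b_{\ell-1}).$$
After $n+1$ such layers, the labels have mean square $1+O(\varepsilon)$. A final layer with $P=\Pi_y/\varepsilon$ and $Q=\Pi_y$ therefore gives
$$\theta=\sum_{\ell=1}^{n+1}c_\ell\,a_{\ell-1}(G_x)^2\hat m+O(\varepsilon)$$
uniformly on bounded contexts.

With $t:=\delta s$, we have $a_\ell^2-a_{\ell-1}^2=2t\,a_{\ell-1}^4+t^2a_{\ell-1}^6$. By induction on $j$, the coefficient of $t^j$ in $a_\ell^2$ is a polynomial in $\ell$ of degree $j$ with positive leading coefficient. The $j$-th forward difference of $a_\ell^2$ at $\ell=0$ is thus a positive multiple of $(\delta s)^j$, plus $O(\delta^{j+1})$. So combinations of $a_0^2,\dots,a_n^2$ approximate $p$ uniformly on bounded intervals as $\delta\to0$. Choose $\delta$, then the $c_\ell$, and then $\varepsilon$, all independently of $d$. ∎

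*Proof of Theorem 3.3.* By Markov's inequality and (C7)–(C9), the comparator has error at most $\mathcal E^\star+c\sqrt\eta+o(1)$. Rescale $\eta$. ∎

*Proof of Theorem 3.4.* Let $[\,\cdot\,]_b$ denote clipping to $[-b,b]$. For a predictor $f$, define
$$X:=\Big[\inf_{\Delta\in\mathcal B}yf(x+\Delta)\Big]_b,\qquad Y:=[yf(x-y\bar\Delta)]_b,\qquad Z:=2y\bar w^\top(x-y\bar\Delta).$$
Then $X\le Y$, and $Z$ is the worst-case margin of $2\bar w^\top x$. Its moments are bounded.

**Calibration.** Given $(\mathcal D,x^\circ)$, the log-odds of $y$ are $2\bar w^\top x^\circ$. Hence $\mathcal L'(Z)(Y-Z)$ has mean zero when $x-y\bar\Delta$ is replaced by $x^\circ$. By Lemma C.2 and uniform integrability, its true mean is $o(1)$, uniformly in $f$. Therefore,
$$\mathbb E\mathcal L(X)-\mathbb E\mathcal L(Z)=\mathbb E[\mathcal L(X)-\mathcal L(Y)]+\mathbb E[\mathcal L(Y)-\mathcal L(Z)-\mathcal L'(Z)(Y-Z)]+o(1).$$
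Both integrands are nonnegative. Suppose that $|Z|\le b_0$ and $X\le Z-2s$. If $Y>Z-s$, strict monotonicity bounds the first integrand below by some $\chi(b_0,s)>0$. Otherwise, strict convexity does the same for the second. Thus
$$\mathcal E(f)\le\mathbb P(Z\le2s)+\mathbb P(|Z|>b_0)+\frac{\mathbb E\mathcal L(X)-\mathbb E\mathcal L(Z)+o(1)}{\chi(b_0,s)}.\tag{D1}$$
By (C7) and (C9), we can choose $s$ and $b_0$, depending only on $\eta$ and $K$, so that the first two terms sum to at most $\mathcal E^\star+\eta/2+o(1)$.

**Empirical risk.** The clipped loss $\mathcal L(X)$ is at most $b+1$ and exceeds the adversarial loss by at most $e^{-b}$. Let $D_T$ be the expected supremum, over the class, of its empirical deviation. Let $\Theta^\circ$ be the comparator of Lemma D.1 at accuracy $\eta'$. For $f=f_{\hat\Theta}$, averaging also over pretraining,
$$\mathbb E\mathcal L(X)\le\mathbb E\mathcal R_T(\Theta^\circ)+e^{-b}+D_T\le\mathbb E\mathcal L(Z)+c\eta'+e^{-b}+D_T.$$
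Choose $\eta'$ and $b$ so that $c\eta'+e^{-b}\le\eta\chi/8$. For a fixed instance and a compact parameter set, $D_T\to0$ by the uniform law of large numbers. The first assertion follows from (D1).

The $\ell_\infty$ and $\ell_2$ classes have $O(d^2)$ bounded parameters. With probability $1-o(1)$, every input token has norm at most $d$. On this event, the loss is $d^{O(1)}$-Lipschitz in the parameters, with implied constants depending on $L$ and $K$. A net of log-cardinality $O(d^2\log d)$ and Hoeffding's inequality give $D_T\le O\big((b+1)\sqrt{d^2\log d/T}\big)+o(1)$. This proves the second assertion. ∎

## E Attention-Only Transformers: Proof of Theorem 3.5

Write $m=\kappa g/\|g\|$ with $g\sim\mathcal N(0,I_d)$. Since $\Sigma=I$, the labels and the noise vectors $x_n-y_nm$ are independent of $g$. Condition on them.

**The direction lies in a small linear span.** Let $G$ be the second-moment matrix of the input demonstration tokens, and let $G_0$ be its value at $m=0$. With $m$ padded by zeros, $G-G_0=m(m+v)^\top+vm^\top$ for a fixed vector $v$. The first $\ell$ layers multiply every token by
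$$A_\ell=(I+P_\ell A_{\ell-1}GA_{\ell-1}^\top Q_\ell)A_{\ell-1},\qquad A_0=I.$$

Say that a matrix $X(m)$ has *order* $k$ if $X(m)-X(0)=\sum_{j\le k}c_j(m)\,l_j(m)^\top$, where the vector-valued maps $l_j$ are affine and the $c_j$ are arbitrary. Orders add under sums. They also add under products, because
$$XY-X(0)Y(0)=X\,(Y-Y(0))+(X-X(0))\,Y(0).$$
Since $G$ has order two, induction shows that $A_\ell$ and $A_\ell^\top$ have order $3^\ell-1$. Thus the prediction is $\theta^\top x+\theta_0$, where
$$\theta\in\mathcal V(g):=\mathcal V_0+\operatorname{span}\{M_1g,\dots,M_kg\}.$$
Here $k=3^L$, the matrices $M_j$ are fixed, and $\mathcal V_0$ is a fixed subspace of dimension at most $k$.

**Such spans miss the nonlinear part of the sign.** Apply $s(t):=\operatorname{sign}(t)-\sqrt{2/\pi}\,t$ entrywise. Its Hermite expansion starts in degree three. Hence $|\mathbb E\,s(t)s(t')|\le|r|^3$ for standard jointly normal $t,t'$ with correlation $r$.

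Let $n:=\lceil d^{1/3}\rceil$. Realize $g$ as $Ha$, where $H\in\mathbb R^{d\times n}$ is standard Gaussian and $a$ is an independent uniform unit vector. For fixed $H$, all the spaces $\mathcal V(Ha)$ lie in one space of dimension at most $2nk$. With $\Psi:=\mathbb E_a[s(Ha)s(Ha)^\top]$, it follows that
$$\mathbb E\|\operatorname{proj}_{\mathcal V(g)}s(g)\|^2\le\sqrt{2nk}\ \mathbb E\|\Psi\|_{\mathrm F}.$$
For an independent copy $a'$ of $a$, independence of the rows of $H$ gives
$$\mathbb E\|\Psi\|_{\mathrm F}^2=\mathbb E\big(s(Ha)^\top s(Ha')\big)^2\le O(d)+d^2\,\mathbb E(a^\top a')^6=O(d+d^2/n^3)=O(d).$$
The squared projection therefore has mean $O(\sqrt k\,d^{2/3})=o(d)$, uniformly in the weights and in the conditioning.

**Part 1.** Put $\rho':=\min\{\rho,\kappa\sqrt{\pi/2}\}$ and $\Delta:=\rho'\operatorname{sign}(g)/\sqrt d\in\mathcal B$. Then
$$m-\Delta=\Big(\frac\kappa{\|g\|}-\rho'\sqrt{\frac2{\pi d}}\Big)g-\frac{\rho'}{\sqrt d}\,s(g).$$
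Its projection on $\mathcal V(g)$ has norm at most $(\kappa-\rho\sqrt{2/\pi})_++o_{\mathbb P}(1)$. Under the attack $-y\Delta$, the query has law $\mathcal N(y(m-\Delta),I)$, and the prediction depends only on its projection on $\mathcal V(g)$. The Bayes error of this projected problem gives the claim.

**Part 2.** Here $\bar C=I$, and the posterior of $m$ on its sphere has density proportional to $\exp(N\hat m^\top m)$. Hence $\bar m$ points along $\hat m$, whose direction is uniform. Its norm is
$$\|\bar m\|=\mathbb E\big[m^\top\hat m/\|\hat m\|\,\big|\,\mathcal D\big]\to\kappa^2/\sqrt{\kappa^2+\gamma}$$
in probability. Since $\bar\Gamma^2=\sum_i(|\bar m_i|-\rho/\sqrt d)_+^2$, the law of large numbers and Theorem 3.2 complete the proof. ∎
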